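# Disturbance Observers That Observe Each Other: Safety of Teams Sharing a Control Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance observer-based barrier controllers are certified under a bound on the rate of the disturbance. We ask what happens when the disturbance contains other controllers of the same kind. Any number of agents share one barrier function, measure it exactly, and do not communicate. With a common first-order observer and unconstrained inputs, the team is safe once the sum of its margins covers the error of a single observer for the external disturbance alone. An extension covers input limits when the team has enough joint authority. We then consider all causal observers that depend continuously on the measured residual, and characterize those that keep undisturbed teams of every size safe at every barrier gain. Their estimate must lie below a linear one whose weights are nonnegative and do not increase with the age of the data. For odd observers, three agents already force linearity. Finally, for first-order observers with different gains and unconstrained inputs, we find the exact gain condition for safety. It holds for a team whenever it holds for each pair.

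## I. Introduction

Vehicles and robots equipped with safety filters increasingly operate next to one another. Such filters are commonly built from control barrier functions (CBFs) [2]. A disturbance observer (DOB) allows them to use an estimate of the unknown dynamics in place of a worst-case bound [3], [4]. In the design of Alan, Molnar, Daş, Ames and Orosz [1], the observer estimates one scalar, the unknown part of the derivative of the barrier. If this scalar has Lipschitz constant $b_h$ in time, a margin $b_h/k$ covers the steady-state error of an observer with gain $k$.

This scalar includes the actions of other agents. If they run the same controller, however, the guarantee becomes circular. Each agent needs a bound on the input rates of the others, and those rates depend on their observers, which react to the first agent. If a desired input jumps, there may be no bound at all. Are such controllers safe together, and does the answer depend on the observer?

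Multi-agent CBF methods mostly avoid this loop. They assign shares of responsibility [5], [6], assume worst-case neighbors [7], or exchange information over a network [8], [9]. The closest work is the predictor-corrector method of Santillo and Jankovic [10]; see also [11]. There, each agent uses models of the others and treats the error in its prediction of their inputs as a disturbance. For two agents whose desired inputs have bounded derivatives, [10, Thm. 2] bounds the constraint violation by a quantity of the order of the sampling time. That method also retains the feasibility of the centralized problem under several constraints, a question that we do not address.

For one shared barrier, this paper gives three results.

1. Agents with a common first-order observer achieve exact safety, whatever their number. They need no models of each other and no bounds on each other's input rates. Input limits are allowed if the team has enough joint authority and the margins cover the variation of the limits.
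2. We characterize the continuous causal observers, linear or not, that keep undisturbed teams with unconstrained inputs safe for every team size and barrier gain. The observer of [1], [3] qualifies. A standard extended state observer fails with two agents. A saturated first-order observer works with two agents and fails with three.
3. For first-order observers with different, fixed gains and unconstrained inputs, we give the exact conditions on the gains and on the total margin.

To our knowledge, these results are new. Section II recalls the single-agent guarantee, and Section III sets up interacting observers. Section IV proves the three results. Section V discusses design consequences and limitations, and Section VI concludes. A pair of automated trucks serves as a running example.

## II. Preliminaries

Consider the system $\dot x=f(x,r)+g(x)u+p(x,w)$ with known reference $r$ and unknown term $p(x,w)$. A continuously differentiable function $h$ defines the safe set $\mathcal C=\{x \mid h(x)\ge0\}$. We write $h(t)=h(x(t))$ and $h_0=h(0)$, and call a solution *safe* if $h(t)\ge0$ throughout. Along solutions,

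$$\dot h=\mu+b,\qquad \mu\triangleq L_fh+L_gh\,u,\qquad b\triangleq \frac{\partial h}{\partial x}p .$$

The controllers of [1] use the observer of [3],

$$\hat b=kh-\xi,\qquad \dot\xi=k(\mu+\hat b),\qquad k>0, \tag{1}$$

and enforce $\mu+\hat b\ge-\alpha h+\sigma$, with barrier gain $\alpha>0$ and margin $\sigma$.

Suppose that $b$ has Lipschitz constant $b_h$ in time, that $h_0\ge0$, and let $e_0=b(0)-\hat b(0)$. By [1, Thm. 1], safety holds if

$$\sigma\ge\max\{|e_0|,\,b_h/k\}. \tag{2}$$

It also holds if $\sigma\ge b_h/k$, $k>\alpha$ and $(k-\alpha)h_0\ge|e_0|-b_h/k$.

## III. Interacting Disturbance Observers

Let $N$ agents act on the system

$$\dot x=\sum_{i=1}^N\big(f_i(x,r)+g_i(x)u_i\big)+p(x,w). \tag{3}$$

Agent $i$ knows the value of $h$ and its own terms $L_{f_i}h$ and $L_{g_i}h$. With $\mu_i\triangleq L_{f_i}h+L_{g_i}h\,u_i$, we have

$$\dot h=\sum_{i=1}^N\mu_i+b. \tag{4}$$

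Agents that run no safety filter are counted in $b$. The simplest instance is the *shared integrator* $\dot x=\sum_i u_i+w$ with $h=x\in\mathbb R$.

**Assumption 1.** Solutions are locally absolutely continuous, and the signals $\mu_i$ and $b$ are measurable and locally bounded.

All safety statements concern any such solution on its interval of definition. Conditions on inputs are required almost everywhere.

The disturbance seen by agent $i$ is $d_i\triangleq\dot h-\mu_i=b+\sum_{j\ne i}\mu_j$. The agent can compute its integral, the *residual*

$$z_i(t)\triangleq h(t)-h_0-\int_0^t\mu_i(\theta)\,\mathrm d\theta .$$

It forms an estimate $\hat b_i$ of $d_i$ and enforces the single-agent condition

$$\mu_i+\hat b_i\ge-\alpha_ih+\sigma_i,\qquad \alpha_i>0,\quad \sigma_i\ge0. \tag{5}$$

**Example 1.** Truck 2 follows truck 1 at distance $D$. Using the vehicle model of [1] for both,

$$\dot D=v_1-v_2,\qquad \dot v_i=u_i-a(\phi_i)-cv_i^2,$$

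where $a(\phi_i)$ is the unknown effect of the road grade. For $T>0$, consider the time-to-collision barrier $h=D-D_{\rm sf}-T(v_2-v_1)$. The inequality $h\ge0$ reads $T\dot D\ge-(D-D_{\rm sf})$, so it preserves $D\ge D_{\rm sf}$. Equation (4) holds with

$$\mu_1=v_1+T(u_1-cv_1^2),\qquad \mu_2=-v_2-T(u_2-cv_2^2),\qquad b=T\big(a(\phi_2)-a(\phi_1)\big).$$

Applying (2) to truck 2 would require a Lipschitz constant for $b+\mu_1$, which contains the output of the other safety filter.

We now identify the property of (1) that removes this difficulty. An operator $Q$ has a *monotone kernel* if

$$(Qy)(t)=\int_0^tq_t(\theta)y(\theta)\,\mathrm d\theta,$$

where each $q_t:(0,t]\to[0,\infty)$ is nondecreasing. Thus older data never weigh more than newer data.

For $t>0$, let $X_t=\{z\in C[0,t]\mid z(0)=0\}$ with the maximum norm, and define the convex cone

$$P_t=\{z\in X_t\mid z(t)\le z(\theta)\text{ for all }\theta\in[0,t]\}.$$

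The next lemma is an elementary relative of Courrège's description of operators that satisfy a maximum principle [12].

**Lemma 1.** *If $q:(0,t]\to[0,\infty)$ is nondecreasing, then $\int_0^tq\dot z\,\mathrm d\theta\le0$ for every Lipschitz $z\in P_t$. Conversely, let $\ell$ be a continuous linear functional on $X_t$ with $\ell\le0$ on $P_t$. Then there is such a $q$ with $\ell(z)=\int_0^tq\dot z\,\mathrm d\theta$ for all Lipschitz $z\in X_t$.*

*Proof.* For $0\le\lambda<q(t)$, the set $\{q>\lambda\}$ is an interval with endpoints $\theta_\lambda$ and $t$. By Fubini's theorem,

$$\int_0^tq\dot z\,\mathrm d\theta=\int_0^{q(t)}\big(z(t)-z(\theta_\lambda)\big)\,\mathrm d\lambda\le0 .$$

For the converse, the Riesz representation theorem gives $\ell(z)=\int z\,\mathrm d\omega$ with a finite signed measure $\omega$ on $(0,t]$. Fubini's theorem yields the claimed formula with $q(\theta)=\omega([\theta,t])$.

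Every nonnegative $z\in X_t$ with $z(t)=0$ belongs to $P_t$. Hence $\omega$ is nonpositive on $(0,t)$, and $q$ is nondecreasing. The function $-\min\{\theta/\varepsilon,1\}$ also belongs to $P_t$, so $\varepsilon^{-1}\int_0^\varepsilon q\ge0$ for $0<\varepsilon\le t$. Letting $\varepsilon\to0$ gives $q\ge0$. ∎

Call $t>0$ a *record time* if $h(t)=\min_{[0,t]}h$, that is, if $h-h_0\in P_t$. By Lemma 1, $(Q\dot h)(t)\le0$ at record times. These are the only times that matter for safety.

**Lemma 2.** *Let $h_0\ge0$ and $\delta>0$. If $\dot h(t)\ge0$ at almost every record time with $-\delta<h(t)<0$, then the solution is safe.*

*Proof.* The function $m(t)=\min_{[0,t]}h$ is locally Lipschitz. Consider an interior time at which $h$ and $m$ are differentiable. If $h>m$ there, then $\dot m=0$. If $h=m$, then $h-m$ has a minimum there, so $\dot m=\dot h$. Thus $\dot m\ge0$ almost everywhere on $\{-\delta<m<0\}$. If $m$ became negative, it would have a net decrease over an interval contained in this set, a contradiction. ∎

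To compare designs, we define an *observer* as a map $E$ from $\{z\in C[0,\infty)\mid z(0)=0\}$ to $C[0,\infty)$ with two properties:

- It is causal: $E[z](t)$ depends only on the restriction of $z$ to $[0,t]$.
- It is continuous with respect to uniform convergence on compact intervals.

Agent $i$ then uses $\hat b_i=E_i[z_i]$. Observers may be nonlinear, time-varying and infinite-dimensional. For each $t>0$, the map $z\mapsto E[z](t)$ is a continuous function on $X_t$. We call $E$ *odd* if $E[-z]=-E[z]$.

**Example 2.** For agent $i$, the observer (1) satisfies $\dot{\hat b}_i=k(d_i-\hat b_i)$. Hence

$$\hat b_i=Qd_i+\hat b_i(0)\mathrm e^{-kt},\qquad q_t(\theta)=k\mathrm e^{-k(t-\theta)}, \tag{6}$$

and its kernel is monotone. The extended state observer

$$\dot\zeta=\hat b+2k(z-\zeta),\qquad \dot{\hat b}=k^2(z-\zeta),\qquad \zeta(0)=\hat b(0)=0, \tag{7}$$

has the kernel $k^2(t-\theta)\mathrm e^{-k(t-\theta)}$, which is not monotone. A nonlinear version of (1) is

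$$\hat b=\dot\zeta=\varphi(z-\zeta),\qquad \zeta(0)=0, \tag{8}$$

where $\varphi$ is odd, nondecreasing and globally Lipschitz. This observer is odd, and it is continuous by Grönwall's inequality.

## IV. Main Results

### A. Safety with a common observer

We allow the agents in a set $\mathcal L\subseteq\mathcal N\triangleq\{1,\dots,N\}$ to have limited authority $\bar\mu_i(t)$, which is measurable and locally bounded. For a compact input set $U_i$, it is

$$\bar\mu_i=\max_{u\in U_i}\,(L_{f_i}h+L_{g_i}h\,u).$$

Such an agent enforces (5) when it can, and otherwise uses its full authority:

$$\min\{\bar\mu_i,\ \sigma_i-\alpha_ih-\hat b_i\}\le\mu_i\le\bar\mu_i. \tag{9}$$

This condition is always feasible. For $S\subseteq\mathcal L$, let $b_S\triangleq b+\sum_{i\in S}\bar\mu_i$.

**Theorem 1.** *Consider system (3) with $h_0\ge0$, where the agents in $\mathcal L$ satisfy (9) and the others satisfy (5). Suppose that $\hat b_i\le Qd_i+\eta_i$ for all $i$ and $t>0$, with one operator $Q$ with monotone kernel and some functions $\eta_i$. The solution is safe if both of the following hold.*

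- *For every $S\subseteq\mathcal L$ with $S\ne\mathcal N$,*
$$\sum_{i\notin S}(\sigma_i-\eta_i)\ge Qb_S-b_S\quad\text{almost everywhere.} \tag{10}$$
- *If $\mathcal L=\mathcal N$, there is $\delta>0$ such that $b_{\mathcal N}(t)\ge0$ whenever $-\delta<h(t)<0$.*

*Proof.* We apply Lemma 2, with $\delta=1$ if $\mathcal L\ne\mathcal N$. Fix a record time $t$ with $-\delta<h(t)<0$, outside the null sets in the hypotheses. Let

$$S=\{i\in\mathcal L\mid\mu_i(t)=\bar\mu_i(t)\},\qquad n=N-|S|.$$

If $n=0$, then $\dot h(t)=b_{\mathcal N}(t)\ge0$.

Let $n\ge1$, and keep the set $S$ fixed. By (4), almost everywhere on $[0,t]$,

$$\sum_{i\notin S}d_i=(n-1)\dot h+b+\sum_{i\in S}\mu_i\le(n-1)\dot h+b_S .$$

The kernel is nonnegative, and $(Q\dot h)(t)\le0$ by Lemma 1. Therefore

$$\sum_{i\notin S}\hat b_i(t)\le(Qb_S)(t)+\sum_{i\notin S}\eta_i(t).$$

Each agent outside $S$ satisfies (5) at time $t$. Since $h(t)<0$, this gives $\mu_i(t)\ge\sigma_i-\hat b_i(t)$. Hence, at time $t$,

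$$\dot h=b_S+\sum_{i\notin S}\mu_i\ge b_S-Qb_S+\sum_{i\notin S}(\sigma_i-\eta_i)\ge0 .\qquad∎$$

**Corollary 1.** *Let all agents use (1) with the same gain $k$. Let $b$ and $\bar\mu_i$, $i\in\mathcal L$, have Lipschitz constants $b_h$ and $L_i$ in time. Put $e_S=b_S(0)-\sum_{i\notin S}\hat b_i(0)$. Then (10) holds, with $Q$ from (6) and $\eta_i=\hat b_i(0)\mathrm e^{-kt}$, if*

$$\sum_{i\notin S}\sigma_i\ge\max\Big\{-e_S,\ \frac{b_h+\sum_{i\in S}L_i}{k}\Big\}. \tag{11}$$

*In particular, without input limits, every solution with $h_0\ge0$ that satisfies (5) is safe if*

$$\sum_{i=1}^N\sigma_i\ge\max\{-e_0,\ b_h/k\},\qquad e_0\triangleq b(0)-\sum_{i=1}^N\hat b_i(0). \tag{12}$$

*Proof.* Integration by parts, as in [1, Lemma 1], gives

$$Qb_S-b_S+\sum_{i\notin S}\eta_i=-e_S\mathrm e^{-kt}-\int_0^t\mathrm e^{-k(t-\theta)}\dot b_S(\theta)\,\mathrm d\theta .$$

The right side is at most the convex combination of the two entries of the maximum in (11), with weights $\mathrm e^{-kt}$ and $1-\mathrm e^{-kt}$. ∎

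*Remark 1.* Condition (12) asks no more of the whole team than (2) asks of one agent. The inputs of the other agents do not enter it, although each observer error $d_i-\hat b_i$ can be arbitrarily large. The proof uses only the sign of $\alpha_ih$, so each agent may use its own extended class-$\mathcal K$ function.

*Remark 2.* The constants $L_i$ do not restore the circularity, because $\bar\mu_i$ depends only on $x$ and $r$. Suppose that all input sets are compact, $h$ is twice continuously differentiable, the dynamics are locally Lipschitz, $x$ stays in a given compact set, and $r,w$ are bounded and Lipschitz. Then $b_h$ and $L_i$ have bounds independent of the gains and desired inputs. With initial estimates low enough that every $e_S\ge0$, margins of order $1/k$ suffice. The second hypothesis of Theorem 1 says only that a centralized controller that knows $b$ could stop $h$ from decreasing just outside $\mathcal C$.

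### B. Which observers can be shared

We call a team of observers $(E_1,\dots,E_N)$ *compatible* if it is safe when there is no external disturbance. Precisely, for every system (3) and all $\alpha_i>0$ and $\sigma_i\ge0$, each solution with $b\equiv0$ and $h_0\ge0$ that satisfies (5) must be safe.

For $N=1$ the residual vanishes, so every observer with $E[0]\le0$ passes this test. For larger teams the test is restrictive.

**Lemma 3.** *A team with $N\ge2$ is compatible if and only if, for all $t>0$ and $z_1,\dots,z_N\in X_t$,*

$$\sum_iz_i\in P_t\quad\Longrightarrow\quad\sum_iE_i[z_i](t)\le0. \tag{13}$$

*If (13) fails with $\sum_iE_i[z_i](t)=\gamma>0$, then the shared integrator has an unsafe solution that satisfies (5), with $b\equiv0$ and $h_0>0$, for each common margin $\sigma\in[0,\gamma/N)$ and all sufficiently large common gains $\alpha$.*

*Proof.* If $b\equiv0$, then $\sum_iz_i=(N-1)(h-h_0)$. At a record time with $h<0$, conditions (5) and (13) give $\dot h\ge-\sum_i\hat b_i\ge0$. Lemma 2 proves sufficiency.

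Now let (13) fail at time $t_0$ with value $\gamma$, and fix $\sigma\in[0,\gamma/N)$. We first lead the observers close to the offending histories while $h>0$, and then cross the boundary. Put

$$\rho=\tfrac12(\gamma/N-\sigma)>0,\qquad \mu_i^*=\sigma+\rho-E_i[z_i](t_0),$$

so that $\sum_i\mu_i^*=-N\rho$. Extend $z_i$ beyond $t_0$ with constant slope $-N\rho-\mu_i^*$. By continuity, there are $\delta,\varepsilon_0>0$ such that

$$|E_i[y_i](t)-E_i[z_i](t_0)|\le\rho/2\qquad\text{for }t\in[t_0,t_0+\delta] \tag{14}$$

whenever $\sup|y_i-z_i|\le\varepsilon_0$.

Choose $0<\varepsilon\le\varepsilon_0$ with $3\varepsilon<(N-1)\rho\delta$. Take polynomials $y_i$ with $y_i(0)=0$ and $|y_i-z_i|\le\varepsilon$ on $[0,t_0]$, and extend them beyond $t_0$ with the same slopes as $z_i$. With $Y=\sum_iy_i$, define

$$h(t)=\frac{Y(t)-Y(t_0)+3N\varepsilon}{N-1},\qquad u_i=\mu_i=\dot h-\dot y_i .$$

Then $\sum_i\mu_i=\dot h$. This is a solution of the shared integrator with $b\equiv0$, piecewise continuous inputs and residuals $y_i$.

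On $[0,t_0]$ we have $Y-Y(t_0)\ge-2N\varepsilon$, because $\sum_iz_i\in P_{t_0}$. Thus $h$ has a positive minimum there. Since $\mu_i$ and $E_i[y_i]$ are bounded on this interval, (5) holds on it for all large $\alpha$.

After $t_0$ we have $\dot h=-N\rho$ and $\mu_i=\mu_i^*$. So $h$ crosses zero at

$$t_1=t_0+\frac{3\varepsilon}{(N-1)\rho}<t_0+\delta .$$

By (14), $\mu_i+\hat b_i\ge\sigma+\rho/2$ on $(t_0,t_0+\delta]$. Hence (5) holds there as long as $\alpha h\ge-\rho/2$. This includes an interval after $t_1$, on which $h<0$. ∎

Minimum-norm safety filters produce this solution when given its inputs as desired inputs, since they do not alter an input that satisfies (5).

**Theorem 2.** *The following hold for observers as defined in Section III.*

- *Let $\mathcal E$ be a nonempty family of observers. All teams of $N\ge2$ members of $\mathcal E$, with repetition allowed, are compatible if and only if there is one operator $Q$ with monotone kernel such that*
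$$E[z](t)\le(Q\dot z)(t) \tag{15}$$
*for all $E\in\mathcal E$, all $t>0$ and all locally Lipschitz $z$ with $z(0)=0$.*
- *Let $E$ be odd and $N\ge3$, or let $E$ be linear and $N\ge2$. Then $N$ copies of $E$ are compatible if and only if (15) holds with equality for some $Q$ with monotone kernel.*

*Proof.* In both statements, sufficiency is Theorem 1 with $b\equiv0$, $\eta_i=0$ and $\mathcal L=\emptyset$.

For necessity in the first statement, we use a replication and separation argument like that of Debreu and Scarf for exchange economies [13]. Fix $t>0$, and consider in $X_t\times\mathbb R$ the sets

$$\mathcal U=\bigcup_{E\in\mathcal E}\{(z,y)\mid y<E[z](t)\},\qquad \mathcal W=P_t\times[0,\infty).$$

The set $\mathcal U$ is open, so its convex hull $\mathcal V$ is open. We claim that $\mathcal V\cap\mathcal W=\emptyset$.

Suppose that a finite convex combination $\sum_j\theta_j(z_j,y_j)$ of points of $\mathcal U$, with all $\theta_j>0$, lies in $\mathcal W$. Choose positive rationals $\theta_j'$ so close to $\theta_j$ that the points $(z_j',y_j')=(\theta_j/\theta_j')(z_j,y_j)$ remain in $\mathcal U$. Pick $E_j\in\mathcal E$ with $y_j'<E_j[z_j'](t)$.

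We have $\sum_j\theta_j'(z_j',y_j')\in\mathcal W$, and $\mathcal W$ is a cone. Clearing denominators gives positive integers $n_j$, with $\sum_jn_j\ge2$, such that

$$\sum_jn_jz_j'\in P_t,\qquad \sum_jn_jE_j[z_j'](t)>\sum_jn_jy_j'\ge0 .$$

The team with $n_j$ copies of each $E_j$ violates (13). This proves the claim.

By the Hahn–Banach separation theorem, there are a continuous linear functional $\Lambda(z,y)=c_0y-\ell(z)$ and a number $c_1$ with $\Lambda<c_1$ on $\mathcal V$ and $\Lambda\ge c_1$ on $\mathcal W$. As $\mathcal W$ is a cone containing zero, $c_1\le0$ and $\Lambda\ge0$ on $\mathcal W$. Hence $c_0\ge0$, and $\ell\le0$ on $P_t$.

The set $\mathcal V$ contains points $(0,y)$, at which $\Lambda<0$. Thus $c_0\neq0$, and we normalize $c_0=1$. Then $y<\ell(z)$ whenever $y<E[z](t)$, that is, $E[z](t)\le\ell(z)$ for all $E\in\mathcal E$. Lemma 1 provides the kernel $q_t$, and (15) follows.

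For the second statement, note that $E[0]=0$ in both cases. If $E$ is odd and $N\ge3$, apply (13) to $(z_1,z_2,-z_1-z_2,0,\dots,0)$ and to its negative. This gives

$$E[z_1+z_2](t)=E[z_1](t)+E[z_2](t).$$

A continuous additive functional is linear, so $z\mapsto E[z](t)$ is linear in both cases. Applying (13) to $(z,0,\dots,0)$ shows that it is nonpositive on $P_t$. Lemma 1 completes the proof. ∎

*Remark 3.* A fixed margin only shifts this characterization. Applying Theorem 2 to the observers $E-\sigma$ shows that all undisturbed teams are safe for all $\alpha_i>0$ and $\sigma_i\ge\sigma$ exactly when $E[z]\le Q\dot z+\sigma$ for one $Q$ with monotone kernel. For an incompatible linear observer, scaling makes $\gamma$ in Lemma 3 arbitrarily large. Hence no margin works for all barrier gains.

**Example 3.** In Example 1 without input or speed limits, each $\mu_i$ can be assigned freely, so the counterexamples for the shared integrator apply. Two trucks that use the extended state observer (7) are incompatible for every $k$.

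The same holds for any linear observer whose kernel $q(t-\theta)$ satisfies $\int_0^\infty q(s)\,\mathrm ds=1$ and $\int_0^\infty sq(s)\,\mathrm ds=0$, since such a kernel takes negative values. These are the conditions for tracking ramp disturbances without steady-state error. Improving the accuracy of a linear observer in this way therefore destroys compatibility.

**Example 4.** The number three in Theorem 2 cannot be lowered, because two copies of (8) are always compatible.

To see this, let $Z=z_1+z_2\in P_t$ and $y=\zeta_1+\zeta_2$. Since $\varphi$ is odd and nondecreasing, $\dot y=\hat b_1+\hat b_2$ is nonnegative when $y\le Z$ and nonpositive when $y\ge Z$. Now $y(0)=0\ge Z(t)$, and $\dot y(\theta)\ge0$ whenever $\theta\le t$ and $y(\theta)<Z(t)$. Hence $y(t)\ge Z(t)$, which gives (13).

Three copies are compatible only if $\varphi$ is linear. Indeed, for $z(\theta)=s\theta/t$ we have $E[z](t)\to\varphi(s)$ as $t\to0$, so linearity of $E$ implies linearity of $\varphi$. For instance, let $\varphi(s)$ be $ks$ saturated at $\pm M$. The three ramps with end values $M/k$, $M/k$ and $-2M/k$ give $\gamma\to M$. Every common margin below $M/3$ then fails at large barrier gains.

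### C. Agents with different gains

Taking $z_2=-z_1$ in (13) shows that two compatible odd observers must coincide. Agents with different observer gains must therefore restrict their barrier gains. We now determine this restriction.

Let $N\ge2$, let agent $i$ use (1) with gain $k_i$, and define

$$a_1=\sum_i(\alpha_i+k_i),\qquad a_0=\sum_i\alpha_ik_i,\qquad K=\sum_ik_i,\qquad \beta_i=\frac{\alpha_ik_i}{\alpha_i+k_i}<k_i .$$

The polynomial $\chi(\lambda)=\lambda^2-a_1\lambda+a_0$ satisfies

$$\chi(k_i)=-\sum_{j\ne i}(\alpha_j+k_j)(k_i-\beta_j). \tag{16}$$

This is negative for the largest $k_i$. Thus $\chi$ has real roots with $0<\lambda_1<\max_ik_i<\lambda_2$.

**Theorem 3.** *Consider system (3) with $N\ge2$ agents that use (1) with gains $k_i$ and satisfy (5). Let $b$ have Lipschitz constant $b_h$ in time, let $h_0\ge0$, and let $e_0$ be as in (12).*

- *Every solution is safe if*
$$\sum_{j\ne i}(\alpha_j+k_j)(k_i-\beta_j)\ge0\quad\text{for all }i, \tag{17}$$
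$$\sum_ik_i\sigma_i\ge b_h, \tag{18}$$
$$C_0\triangleq(K-\lambda_1)h_0+e_0+\sum_i\sigma_i\ge0. \tag{19}$$
- *If (17) or (18) fails, then the shared integrator has an unsafe solution under these hypotheses, for any $h_0$, $b(0)$ and $\hat b_i(0)$. It also has one if (18) holds with equality and (19) fails.*

*Proof.* Let $\nu_i=\mu_i+\hat b_i+\alpha_ih$, so that (5) reads $\nu_i\ge\sigma_i$. With $W=b+\sum_i\xi_i$, equations (1) and (4) give

$$\dot h=-a_1h+W+\sum_i\nu_i,\qquad \dot W=-a_0h+\sum_ik_i\nu_i+\dot b, \tag{20}$$

with $W(0)=Kh_0+e_0$. Define

$$\psi(t)=\frac{\mathrm e^{-\lambda_1t}-\mathrm e^{-\lambda_2t}}{\lambda_2-\lambda_1}\ge0,$$

$$\psi_i(t)=\dot\psi+k_i\psi=\frac{(k_i-\lambda_1)\mathrm e^{-\lambda_1t}+(\lambda_2-k_i)\mathrm e^{-\lambda_2t}}{\lambda_2-\lambda_1}.$$

Their Laplace transforms are $1/(s^2+a_1s+a_0)$ and $(s+k_i)/(s^2+a_1s+a_0)$. Solving (20) gives

$$h=h_0\dot\psi+(Kh_0+e_0)\psi+\sum_i\psi_i*\nu_i+\psi*\dot b, \tag{21}$$

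where $*$ denotes convolution on $[0,t]$. For $\nu_i\equiv\sigma_i$ and $\dot b\equiv-b_h$, the identity $\dot\psi=\mathrm e^{-\lambda_2t}-\lambda_1\psi$ turns the right side into

$$y(t)=h_0\mathrm e^{-\lambda_2t}+C_0\psi(t)+\Big(\sum_ik_i\sigma_i-b_h\Big)\int_0^t\psi(\theta)\,\mathrm d\theta. \tag{22}$$

Since every $k_i<\lambda_2$, identity (16) shows that (17) is equivalent to $k_i\ge\lambda_1$ for all $i$. In that case all $\psi_i$ are nonnegative, so $h\ge y$ by (21). Conditions (18) and (19) give $y\ge0$. This proves the first statement.

For the shared integrator, any continuous signals $\nu_i\ge\sigma_i$ are realized by $u_i=\nu_i-\alpha_ih-\hat b_i$. If (17) fails, then some $k_i<\lambda_1$, and $\psi_i<0$ on $[t-1,t]$ for a large $t$. Take $b$ constant and $\nu_j\equiv\sigma_j$ for $j\ne i$. Let $\nu_i-\sigma_i$ be a nonnegative continuous bump supported in $[0,1]$. By (21), $h(t)\to-\infty$ as the amplitude of the bump grows.

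In the remaining cases, take $\nu_i\equiv\sigma_i$ and $\dot b\equiv-b_h$, so that $h=y$. If (18) fails, then $y(t)\to(\sum_ik_i\sigma_i-b_h)/a_0<0$. If (18) is an equality and $C_0<0$, the term $C_0\psi$ dominates (22) for large $t$. ∎

*Remark 4.* For two agents, (17) reads

$$\frac1{k_1}\le\frac1{\alpha_2}+\frac1{k_2},\qquad \frac1{k_2}\le\frac1{\alpha_1}+\frac1{k_1}. \tag{23}$$

If every pair in a team satisfies (23), then each term in (17) is nonnegative. Gains can thus be certified in pairs and deployed in teams of any size. A simple sufficient rule is $k_i\ge\alpha_j$ for all $i\ne j$. This is the team counterpart of the condition $k>\alpha$ in [1], and (19) extends the restriction on the initial state given there. In contrast to the single-agent case, no margin or initial distance compensates for gains that violate (17).

**Example 5.** In Example 1, let truck 1 use the gains $\alpha_1=0.25$ and $k_1=0.55$ of [1], and let truck 2 use $\alpha_2=2$ and $k_2=10$, all in 1/s. Each design satisfies $k>\alpha$. Nevertheless, $\lambda_1\approx1.84>k_1$, and $\psi_1$ is negative after about $0.23$ s. With unrestricted inputs, a sufficiently strong action by truck 1 *in the safe direction* therefore leads to a later violation, whatever the margins. By (23), a guarantee can be restored with $k_2=10$ exactly when $\alpha_2\le(1/0.55-1/10)^{-1}\approx0.58$.

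## V. Discussion

The benefit over a fixed split of responsibility is visible for two integrators $\dot x_i=u_i$ with $h=x_1-x_2$. The equal split $\mu_i\ge-\alpha h/2$ permits joint motion at speed $V>0$ only if $h\ge2V/\alpha$. With the observer (1), steady motion has $\mu_i+\hat b_i=0$, so (5) permits any speed when $h\ge\max_i\sigma_i/\alpha_i$. The effort need not be shared evenly, however. In such a steady state, only the agents with the largest ratio $\sigma_i/\alpha_i$ can have an active constraint.

Compatibility costs no worst-case accuracy at a given noise gain. The backward difference

$$E[z](t)=k\big(z(t)-z(\max\{t-1/k,0\})\big)$$

has a monotone kernel. Like (1), it amplifies perturbations of $z$ by at most $2k$ in the maximum norm. For $|\ddot z|\le b_h$ and $t\ge1/k$, its error is at most $b_h/(2k)$, half the steady-state bound of (1).

The classical argument for optimal differentiation [14] shows that no observer with this noise gain does better. For large $t$ there is a signal with $|z|\le A$, $|\ddot z|\le b_h$ and $\dot z(t)=2\sqrt{Ab_h}$: it comes to rest at $-A$ and then accelerates to $A$. On one of $\pm z$, the error is at least $2\sqrt{Ab_h}-2kA$. This equals $b_h/(2k)$ for $A=b_h/(4k^2)$.

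An unmodeled input delay, which limits the observer gain in [1], also limits the team size. Consider the shared integrator with all inputs delayed by $\tau$ and all constraints (5) active. The dynamics of $(h,W)$ have the characteristic function

$$s^2+(a_1s+a_0)\mathrm e^{-s\tau}.$$

Its only positive crossing frequency satisfies $\Omega^4=a_1^2\Omega^2+a_0^2$, so $\Omega>a_1$. Roots cross in the direction given by the sign of the derivative of $\Omega^4-a_1^2\Omega^2-a_0^2$ [15], hence always to the right. The first crossing occurs at $\tau=\arctan(a_1\Omega/a_0)/\Omega$. Stability of this mode therefore requires

$$\tau\sum_i(\alpha_i+k_i)<\pi/2 .$$

Theorems 1–3 assume no delay and exact measurement of $h$. With several barriers, they apply to each barrier separately, provided that every agent can satisfy all of its conditions at once. We do not prove this joint feasibility. The counterexamples use inputs without a prescribed bound, and those behind Theorem 2 also use large barrier gains. An incompatible observer may thus still be safe for particular gains or input limits.

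## VI. Conclusions

Disturbance observer-based controllers that share one barrier and a common first-order observer can safely treat each other as disturbances. The reason is that an observer with monotone kernel never reports a rising barrier when the barrier is at a record low. Among continuous causal observers of the residual, lying below such an estimate is necessary and sufficient for safety of undisturbed teams of all sizes at all barrier gains. For first-order observers with different gains and unconstrained inputs, the exact gain condition can be ensured pair by pair. Joint feasibility under several barriers and safety guarantees for teams with input delay remain open.
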